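\documentclass[a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{frontmatter}
\title{An Elementary Stability Proof for Structure Preserving\\
Reduced Attitude Control of Gyroscopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we give an elementary proof of the theorem of Raj, Colombo and
Simha that their structure preserving controller almost globally
asymptotically stabilizes the spin axis of a gyroscope. As in their theorem,
the body is axis-symmetric, its spin rate is constant, and the desired
direction is fixed. The proof rests on one formula, written in the body frame,
for the distance between two trajectories. The formula shows that every
trajectory converges, and that for each initial velocity error at most one
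point of the sphere leads to the undesired equilibrium. Fubini's theorem then
gives the result, for all positive gains. No linearization, invariance
principle or stable manifold theorem is needed. Finally, the proof is extended
to the closed loops with first order motor dynamics and with an observer.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Pointing the axis of a spinning, axis-symmetric rigid body, or gyroscope, is a
basic task for spin stabilized spacecraft and for multi-rotors that fly without
yaw control. The direction of the axis evolves on a sphere, and geometric
feedback laws for it were given in \cite{bullo}. Continuous time-invariant
feedback cannot stabilize one direction globally \cite{bhat}. One asks instead
for almost global asymptotic stability: the desired equilibrium should be
asymptotically stable and attract all initial states outside a set of measure
zero.

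Raj, Colombo and Simha \cite{raj} designed a controller whose velocity error
behaves as a damped gyroscope. Their main result, Theorem~1 of that paper,
establishes almost global asymptotic stability for gains $k_P>0$ and $k_D>1/4$.
A Lyapunov function shows that all trajectories approach one of two equilibria.
Both equilibria are then linearized, and the stable manifold theorem shows that
the undesired one attracts a null set.

Several general methods apply to problems of this kind. Angeli and Praly
\cite{angeli} treat small disturbances of systems whose undesired equilibria
are exponentially unstable. Welde, Kvalheim and Kumar \cite{welde} prove a
cascade theorem using chain recurrence and stable manifolds. Sawant and Tayebi
\cite{sawant} analyze a related second order controller on spheres under
hypotheses on chain recurrent sets and eigenvalues. Rantzer's density functions
\cite{rantzer} offer another route, which has been combined with Lyapunov
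functions for rotational motion \cite{vasconcelos}.

The idea used here comes from the study of synchronization. Identical Kuramoto
oscillators on a sphere move by M\"obius transformations and conserve the cross
ratios of their mutual distances \cite{lipton,ha}. The closest precedent for
our argument is due to Frouvelle and Liu \cite{frouvelle}. For a time-dependent
alignment flow on the sphere, they show that exactly one initial point is
carried to the antipode of the limiting direction. Our comparison of two
trajectories follows their idea, and the distance formula for equal inputs is
standard in that literature.

In this work, we observe that the closed loop of \cite{raj}, viewed from the
body frame, is a flow of this type with an added rotation. The rotation does
not depend on the attitude, so it drops out when two trajectories with the same
initial velocity error are compared. The resulting proof has the following
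advantages:
\begin{itemize}
\item Stability, convergence and the smallness of the exceptional set all
follow from one identity. Only basic facts on differential equations and
Fubini's theorem are used.
\item It applies to all $k_P,k_D>0$, and it locates the exceptional set: there
is one exceptional point of the sphere for each initial velocity error.
\item The same identity proves the versions with motor dynamics and with an
observer \cite[Theorems 3 and 4]{raj}, for all positive gains and motor time
constants.
\end{itemize}
The conventional controller that serves as a baseline in
\cite[Theorem 2]{raj} is not considered.

Section~\ref{sec:dyn} sets up the dynamics and derives the identity.
Section~\ref{sec:control} proves the main theorem and then its two extensions.
Section~\ref{sec:comp} compares the argument with the earlier ones, and
Section~\ref{sec:concl} concludes.

\section{Spinning rigid body dynamics}\label{sec:dyn}

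In this section we write the model of \cite{raj} in the body frame. Let
$R\in SO(3)$ be the attitude, $e_3=[0,0,1]^T$ the axis of symmetry, and
$\bar r$ the constant spin rate. We identify $\mathbb{R}^2$ with the plane
orthogonal to $e_3$. With transverse angular velocity $\omega\in\mathbb{R}^2$
and normalized torque $u\in\mathbb{R}^2$, the equations of motion are
\begin{equation}\label{eq:model}
\dot R=R\,(\omega+\bar r e_3)^\wedge,\qquad
\dot\omega=A_{skw}\,\omega+u,\qquad
A_{skw}=\begin{bmatrix}0&-k\\ k&0\end{bmatrix}.
\end{equation}
Here $a^\wedge b=a\times b$, and the constant $k$ is determined by the spin
rate and the moments of inertia. The values of $k$ and $\bar r$ will play no
role.

The spin axis $\Gamma\triangleq Re_3$ is to be steered to a fixed
$\Gamma_d\in S^2$. Following the convention of \cite{chaturvedi}, we work with
the body frame representation of the fixed direction,
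\[
x\triangleq R^T\Gamma_d\in S^2 .
\]
Its third component is $x_3=\Gamma^T\Gamma_d$, and
$\norm{x\mp e_3}=\norm{\Gamma\mp\Gamma_d}$. Thus stability of, or convergence
to, $x=\pm e_3$ means the same as for $\Gamma=\pm\Gamma_d$. The desired angular
velocity of \cite{raj} and the velocity error are
\[
\omega_d\triangleq k_PR^T(\Gamma\times\Gamma_d)=k_P\,e_3\times x,
\qquad \omega_e\triangleq\omega-\omega_d .
\]
From \eqref{eq:model} we have $\dot x=x\times(\omega+\bar re_3)$. Since
$x\times(e_3\times x)=e_3-x_3x$, this becomes
\begin{equation}\label{eq:kin}
\dot x=k_P(e_3-x_3x)+x\times(\omega_e+\bar re_3).
\end{equation}
The change of variables $(R,\omega)\mapsto(R,\omega_e)$ is a diffeomorphism,
and $R\mapsto x$ carries the uniform measure on $SO(3)$ to the uniform measure
on $S^2$. A null set of states $(x,\omega_e)$ therefore corresponds to a null
set of physical states $(R,\omega)$.

Next, let $x$ and $y$ solve \eqref{eq:kin} with inputs $\omega_e$ and
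$\omega_e'$ respectively, and put
\[
D\triangleq\tfrac12\norm{x-y}^2=1-x^Ty .
\]
Adding the two equations
\begin{align*}
\dot x^Ty&=k_P(y_3-x_3\,x^Ty)-(\omega_e+\bar re_3)^T(x\times y),\\
x^T\dot y&=k_P(x_3-y_3\,x^Ty)+(\omega_e'+\bar re_3)^T(x\times y)
\end{align*}
gives the identity on which all the proofs rest:
\begin{equation}\label{eq:key}
\boxed{\;\dot D=-k_P(x_3+y_3)\,D+(\omega_e-\omega_e')^T(x\times y).\;}
\end{equation}

\section{Reduced Attitude Controller}\label{sec:control}

In this section we treat the three structure preserving closed loops in turn.
Each is a smooth system on the product of $S^2$ and a vector space, with at
most linear growth. Its solutions therefore exist for all time, and its flow
maps are diffeomorphisms.

\subsection{Structure Preserving Controller}

With $A\triangleq A_{skw}-k_DI$, the control law of \cite{raj} is
\begin{equation}\label{eq:control}
u=u_d\triangleq-k_D\,\omega-A\omega_d+\dot\omega_d .
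\end{equation}
Substitution in \eqref{eq:model} shows that the closed loop consists of
\eqref{eq:kin} and
\begin{equation}\label{eq:err}
\dot\omega_e=A\omega_e .
\end{equation}

\begin{theorem}\label{thm:main}
Let $k_P>0$ and $k_D>0$. Then the equilibrium $(x,\omega_e)=(e_3,0)$ of
\eqref{eq:kin}, \eqref{eq:err}, that is, $(\Gamma,\omega_e)=(\Gamma_d,0)$, is
almost globally asymptotically stable. Moreover, for each $\omega_e(0)$ there
is at most one $x(0)\in S^2$ whose trajectory does not converge to it.
\end{theorem}

\begin{proof}
Since $A_{skw}$ is skew-symmetric,
$\norm{\omega_e(t)}=e^{-k_Dt}\norm{\omega_e(0)}$.

\emph{Step 1: compare a trajectory with the equilibrium.} Put
\[
V(t)\triangleq1-x_3(t)+\int_t^\infty\norm{\omega_e(s)}\,ds\;\ge0 .
\]
The identity \eqref{eq:key}, applied with the constant solution $y=e_3$,
$\omega_e'=0$, gives
\begin{equation}\label{eq:V}
\dot V\le-k_P(1-x_3^2)\le0 .
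\end{equation}
So $V$ converges, and hence so does $x_3$. The limit of $x_3$ is $\pm1$, since
otherwise \eqref{eq:V} would drive $V$ to $-\infty$. Also
$1-x_3(t)\le V(0)$, and $V(0)$ tends to zero as the initial state tends to
$(e_3,0)$. This equilibrium is therefore stable, and it attracts every state
with $V(0)<2$. Its basin is consequently open, and the complement of the basin
is the closed set $B$ of initial states for which $x\to-e_3$.

\emph{Step 2: compare two trajectories starting in $B$.} Suppose that they have
the same $\omega_e(0)$. By \eqref{eq:err} they have the same $\omega_e(t)$ for
all $t$, so \eqref{eq:key} reads
\[
\dot D=-k_P(x_3+y_3)\,D .
\]
The coefficient of $D$ tends to $2k_P>0$. If $D(0)>0$, then $D\to\infty$, which
is impossible on the unit sphere. Thus $B$ meets each sphere
$S^2\times\{\omega_e(0)\}$ in at most one point. By Fubini's theorem, $B$ has
measure zero.
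\end{proof}

The following remarks are by-products and are not needed for the theorem.

\begin{remark}
The exceptional point always exists. For fixed $\omega_e(0)$, the sets
$\{x(0):V(t)\ge2\}$ are compact and decrease with $t$. They are nonempty, as
one sees by solving \eqref{eq:kin} backwards from $x(t)=-e_3$. A point in their
intersection has $x\to-e_3$. Since $x_3=\Gamma^T\Gamma_d$, the exceptional spin
axes $\Gamma(0)$ for this $\omega_e(0)$ lie on a single circle, possibly a
point, whatever the initial angle about the spin axis. So the exceptional set
is also null in the variables $(\Gamma,\omega_e)$ of \cite{raj}.
\end{remark}

\begin{remark}
The equilibrium is locally exponentially stable. Trajectories starting near it
stay in $\{x_3\ge0\}$, where $\Psi\triangleq1-x_3=\frac12\norm{x-e_3}^2$
satisfies, by \eqref{eq:key},
\[
\dot\Psi\le-k_P(1-x_3^2)+\norm{\omega_e}\sqrt{1-x_3^2}
\le-\frac{k_P}{2}\Psi+\frac{\norm{\omega_e}^2}{2k_P},
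\]
and the last term decays exponentially.
\end{remark}

\subsection{Structure Preserving Controller with Motor Dynamics and Observer}

Suppose now that the torque follows a command $v$ according to
$\dot u=(v-u)/\tau_m$. The compensating law of \cite{raj} is
$v=u_d+\tau_m\dot u_d$. With $u_e\triangleq u-u_d$, the closed loop consists of
\eqref{eq:kin} and
\begin{equation}\label{eq:motor}
\dot\omega_e=A\omega_e+u_e,\qquad \dot u_e=-u_e/\tau_m .
\end{equation}
Let $z$ denote the vector of all state variables other than $x$. Apart from
\eqref{eq:kin}, Step~1 above needs only a bound
\begin{equation}\label{eq:decay}
\norm{z(t)}\le Ce^{-\lambda t}\norm{z(0)},\qquad t\ge0,
\end{equation}
with $C,\lambda>0$ independent of the trajectory. Step~2 needs in addition that
$z(0)$ determines $\omega_e(t)$.

\begin{theorem}\label{thm:motor}
Let $k_P,k_D,\tau_m>0$. Then the equilibrium $(e_3,0,0)$ of \eqref{eq:kin},
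\eqref{eq:motor} is almost globally asymptotically stable. For each
$(\omega_e(0),u_e(0))$ there is at most one $x(0)\in S^2$ whose trajectory does
not converge to it.
\end{theorem}

\begin{proof}
The system \eqref{eq:motor} for $z=(\omega_e,u_e)$ is linear and block
triangular with exponentially stable diagonal blocks, so \eqref{eq:decay}
holds. It does not involve $x$, so $z(0)$ determines $\omega_e(t)$. Both steps
of the proof of Theorem~\ref{thm:main} apply, with $z(0)$ in place of
$\omega_e(0)$.
\end{proof}

To avoid measuring $\dot\omega$, the last controller of \cite{raj} runs the
observer $\dot{\hat u}=(v-\hat u)/\tau_m$ and evaluates $\dot u_d$ with
$A_{skw}\omega+\hat u$ in place of $\dot\omega$. With
$\tilde u\triangleq u-\hat u$, the closed loop consists of \eqref{eq:kin} and
\begin{equation}\label{eq:obs}
\dot\omega_e=A\omega_e+u_e,\qquad
\dot u_e=-u_e/\tau_m+M(x)\tilde u,\qquad
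\dot{\tilde u}=-\tilde u/\tau_m .
\end{equation}
Indeed, $\dot\omega_d=k_P\bar r(x-x_3e_3)-k_Px_3\omega$, so $u_d$ equals
$-(k_D+k_Px_3)\omega$ plus a function of $x$. Replacing $\dot\omega$ by
$\dot\omega-\tilde u$ then gives \eqref{eq:obs} with $M(x)=(k_D+k_Px_3)I$. The
matrix printed in \cite[Eq.~(37)]{raj} acts on $\mathbb{R}^2$ as
$(k_D-k_Px_3)I$. The next theorem covers both expressions.

\begin{theorem}\label{thm:obs}
Let $k_P,k_D,\tau_m>0$, and let $M:S^2\to\mathbb{R}^{2\times2}$ be smooth. Then
the equilibrium $(e_3,0,0,0)$ of \eqref{eq:kin}, \eqref{eq:obs} is almost
globally asymptotically stable.
\end{theorem}

\begin{proof}
Since $M$ is bounded and $\norm{e^{At}}=e^{-k_Dt}$, integrating the equations
in \eqref{eq:obs} from last to first gives \eqref{eq:decay} for
$z=(\omega_e,u_e,\tilde u)$, with any $0<\lambda<\min(k_D,1/\tau_m)$. By
Step~1, the equilibrium is asymptotically stable and attracts everything
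outside the set $B$ of initial states for which $x\to-e_3$. It remains to show
that $B$ is null.

Choose $L>0$ with $\norm{M(x)-M(y)}\le L\norm{x-y}$ on $S^2$, and put
$\varepsilon\triangleq k_Pk_D/(4\tau_mL)$. Let $B_0$ be the closed set of
initial states for which
\[
\norm{\tilde u(0)}\le\varepsilon\qquad\text{and}\qquad
x_3(t)\le-\tfrac12\quad\text{for all }t\ge0 .
\]
Take trajectories $(x,z)$ and $(y,z')$ starting in $B_0$ with $z(0)=z'(0)$, and
let $\delta\triangleq\sup_{t\ge0}\norm{x-y}\le2$. They share the same
$\tilde u(t)$, of norm at most $\varepsilon$. Subtracting their equations
\eqref{eq:obs} and integrating gives, for all $t\ge0$,
\[
\norm{u_e-u_e'}\le\tau_mL\varepsilon\delta,\qquad
\norm{\omega_e-\omega_e'}\le\frac{\tau_mL\varepsilon\delta}{k_D}
=\frac{k_P\delta}{4}.
\]
Since $x_3+y_3\le-1$ and $\norm{x\times y}=\norm{x\times(y-x)}\le\delta$, the
identity \eqref{eq:key} yields
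\[
\dot D\ge k_P\left(D-\delta^2/4\right).
\]
But $\sup_{t\ge0}D=\delta^2/2$. If $\delta>0$, then $D-\delta^2/4$ is positive
at some time and grows without bound afterwards, a contradiction. Hence
$\delta=0$. So $B_0$ meets each sphere $S^2\times\{z(0)\}$ in at most one
point, and is null by Fubini's theorem.

Every trajectory starting in $B$ lies in $B_0$ at some integer time $n\ge0$.
Thus $B\subset\bigcup_{n\ge0}\phi_n^{-1}(B_0)$, where $\phi_t$ is the flow.
Diffeomorphisms preserve null sets, so $B$ is null.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comp}

In this section we indicate what the argument saves. Step~1 takes the place of
the Lyapunov analysis in \cite{raj} and uses the same configuration error
$1-\Gamma_d^T\Gamma$. Adding the tail integral of $\norm{\omega_e}$, a standard
device for integrable perturbations, leaves no quadratic form to test for
definiteness. This is why the thresholds $k_D>1/4$ and $k_D>(1+\tau_m)/4$ do
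not appear. They could also be removed by reweighting the Lyapunov functions of
\cite{raj}, so the wider range of gains is a minor point.

The main saving is Step~2. To show that the exceptional set is null, the proof
in \cite{raj} linearizes the closed loop in an appendix, needs the location of
the eigenvalues, and appeals to the stable manifold theorem. Once the system is
written as \eqref{eq:kin}, \eqref{eq:err}, one could instead quote the cascade
theorem of \cite{welde}. Its proof, however, uses the stable manifold theorem
as well, together with the theory of asymptotically autonomous semiflows. A
proof along the lines of \cite{rantzer,vasconcelos} requires a density
function, a divergence inequality and a theorem on the transport of measure.
Step~2 needs only a scalar linear equation and the boundedness of the sphere.

In Theorem~\ref{thm:obs} the attitude feeds back into the error dynamics, and
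the last term of \eqref{eq:key} no longer vanishes. The supremum estimate that
handles it is modeled on the uniqueness part of the classical Lyapunov--Perron
method. Neither the existence nor the smoothness of an invariant manifold is
required.

\section{Conclusions}\label{sec:concl}

For an axis-symmetric body with constant spin and a fixed desired direction, we
have proved that the structure preserving controller of \cite{raj} is almost
globally asymptotically stabilizing for all positive gains, as are its versions
with first order motor dynamics and with an observer. The reason is geometric.
Two trajectories driven by the same velocity error separate exponentially while
both are near the antipode, so at most one of them can remain there.

\end{document}
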